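\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assmp}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Competitive mean-variance portfolio selection: uniqueness in the usual case and existence criteria in the marginal case}
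\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a game in which $n$ agents, each trading her own stocks, apply the mean-variance criterion to their wealth relative to the average of the others. Strategies are open-loop and chosen at time zero. The market is Brownian, with bounded random coefficients and uniformly nondegenerate volatilities. For one-dimensional noise, Shao, Xu and Zhang obtained a three-way alternative (one, no, or infinitely many Nash equilibria) in the usual case, where the competition weights in $[0,1]$ are not all one. For general coefficients they left open the marginal case, where all weights are one. We prove that the usual case always has exactly one equilibrium, for every horizon and every dimension of the noise, also in incomplete markets and under closed convex constraints. For complete markets, which include their model, we solve the marginal case: equilibria exist if and only if a weighted sum of the agents' pricing densities is constant, and we find all of them. For incomplete markets with uniformly separated trading directions, we classify the marginal case when the agents are linked by common market prices of risk or the coefficients are deterministic. Here a unique equilibrium is possible. Examples show that these hypotheses cannot be dropped.
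\end{abstract}

\section{Introduction}

Mean-variance (MV) analysis goes back to Markowitz \cite{M}, who ranked portfolios by the mean and the variance of their return. When investors are judged against their peers, the quantity to be ranked is relative wealth, and portfolio selection becomes a non-cooperative game. This paper asks when that game has a Nash equilibrium, and how many it has, in a non-Markovian market.

The single-agent problem in continuous time is well understood. Zhou and Li \cite{ZL} solved it by stochastic linear-quadratic (LQ) control, and Lim and Zhou \cite{LiZ} treated random coefficients through backward stochastic differential equations (BSDEs). Bielecki, Jin, Pliska and Zhou \cite{BJPZ} optimized over terminal wealth and then replicated the optimizer. In incomplete markets the problem is a projection in $L^2$; see Schweizer \cite{S}.

Relative performance has mostly been studied under expected utility. Espinosa and Touzi \cite{ET} solved the game in a common complete market at the level of terminal wealth. They also treated exponential utility with deterministic coefficients and individual trading subspaces, where the intersection of the subspaces matters when all weights are one. Frei and dos Reis \cite{FR} showed that such constrained games may have approximate equilibria but no exact one. Lacker and Zariphopoulou \cite{LaZ} found constant equilibria for agents who specialize in different stocks, and Wang, Xu and Zhang \cite{WXZ} allowed random coefficients for a common stock. B\"auerle and G\"oll \cite{BG} reduced the game to single-agent problems and a linear system, and remarked that this covers MV preferences. Their argument needs all agents to trade in the same market.

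For the MV criterion, Guan and Hu \cite{GH} and Huang and Sun \cite{HS} studied time-consistent equilibria. The work closest to ours is that of Shao, Xu and Zhang \cite{SXZ}, where the agents commit at time zero and trade different stocks driven by one Brownian motion. In the \emph{usual case}, where the competition weights are not all one, they reduce the game to a linear system with matrix $I_n-K$ and obtain one, no, or infinitely many equilibria according to its solvability \cite[Theorems 4.1 and 4.2]{SXZ}. They prove uniqueness for short horizons, for identical Sharpe ratios, and for deterministic coefficients. In the \emph{marginal case}, where all weights are one, they give criteria in the last two settings and list the general problem as open \cite[Table 1]{SXZ}.

We settle both cases of their model, and we allow any number of Brownian motions, so that each agent may face an incomplete market. In the usual case there is always exactly one equilibrium, even under closed convex constraints (Theorem \ref{usual}). Thus two of the three alternatives never occur; in fact $\det(I_n-K)=1$. In the marginal case with complete markets, an equilibrium exists if and only if
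\[
\sum_{i=1}^n \frac{D_i}{\gamma_i}\quad\text{is almost surely constant},
\]
where $\gamma_i$ is the risk aversion of agent $i$ and $D_i$ is her state price density normalized to mean one. We find all equilibria and the exact smallest $\varepsilon$ for which an $\varepsilon$-equilibrium exists (Theorem \ref{complete}).

In incomplete markets the marginal case depends on the directions of noise that all agents can trade. Suppose that the trading subspaces are uniformly separated and that the agents agree on the price of the common directions. Then existence reduces to one pointwise condition and at most $n-1$ linear equations (Theorem \ref{fredholm}). Under uniform separation, the classification is fully explicit if the agents are linked by common market prices of risk, or if the coefficients are deterministic (Theorem \ref{explicit}). For the remaining markets we give a necessary and sufficient condition that is not explicit in the coefficients (Theorem \ref{general}). Our single-agent step is the classical projection argument of \cite{BJPZ,S}; the contribution is the analysis of the coupled system.

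Section \ref{sec:pf} sets up the game, and Section \ref{sec:single} computes best responses. Section \ref{sec:nash} treats the usual and the marginal case. Section \ref{sec:ex} gives four examples, and Section \ref{sec:con} collects the results in a table. Appendix \ref{app} computes $I_n-K$.

\section{Problem Formulation}\label{sec:pf}

Fix $T>0$. Let $W$ be a $d$-dimensional Brownian motion on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, with augmented filtration $\mathbb F=\{\mathcal F_t\}_{t\in[0,T]}$. All processes are progressively measurable, and relations between them hold $\mathrm dt\otimes\mathrm d\mathbb P$-a.e. We use the following spaces.
\[
\begin{array}{rl}
L^2: & \text{square integrable $\mathcal F_T$-measurable random variables};\\
L^2_0: & \text{elements of $L^2$ with mean zero};\\
L^2_{\mathbb F}(0,T;\R^k): & \text{$\R^k$-valued processes $v$ with }\E\int_0^T|v|^2\dd t<\infty;\\
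S^2_{\mathbb F}(0,T;\R^k): & \text{continuous $\R^k$-valued processes $v$ with }\E\sup_t|v(t)|^2<\infty.
\end{array}
\]
Hilbert space norms and inner products are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For a random variable or vector $Y$ we put $Y^\circ\triangleq Y-\E Y$. The vector of ones is $\one$.

There are $n\ge2$ agents and a bond with price $S_0(t)=\exp\int_0^tr\dd s$. Agent $i$ trades the bond and $m_i\le d$ stocks with prices
\[
\mathrm dS_i=\diag(S_i)(\mu_i\dd t+\sigma_i\dd W).
\]
Throughout the paper, $r$, $\mu_i\in\R^{m_i}$ and $\sigma_i\in\R^{m_i\times d}$ are bounded processes, and $\sigma_i\sigma_i^\top\ge cI_{m_i}$ for a constant $c>0$. Set
\[
P_i\triangleq\sigma_i^\top(\sigma_i\sigma_i^\top)^{-1}\sigma_i,\qquad
\rho_i\triangleq\sigma_i^\top(\sigma_i\sigma_i^\top)^{-1}(\mu_i-r\one).
\]
Then $P_i$ is the orthogonal projection onto the space $E_i\subset\R^d$ of directions that agent $i$ can trade, and $\rho_i\in E_i$ is her risk premium. We say that \emph{the markets are complete} if $m_i=d$ for all $i$. The model of \cite{SXZ} is the case $d=1$, so its markets are complete. As in that model, the union of all agents' stocks need not be free of arbitrage.

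We identify the vector $\pi_i\in L^2_{\mathbb F}(0,T;\R^{m_i})$ of invested amounts with $u_i=\sigma_i^\top\pi_i$, which ranges over
\[
\U_i\triangleq\{u_i\in L^2_{\mathbb F}(0,T;\R^d):P_iu_i=u_i\}.
\]
A profile is an element $u$ of $\U\triangleq\prod_i\U_i$. The wealth of agent $i$ satisfies
\begin{equation}\label{wealth}
\mathrm dX_i=(rX_i+\rho_i^\top u_i)\dd t+u_i^\top\dd W,\qquad X_i(0)=x_i.
\end{equation}
Hence $X_i(T)=x_iS+g_i(u_i)$, where $S\triangleq S_0(T)$ and the \emph{gain} $g_i:\U_i\to L^2$ is bounded and linear.

Agent $i$ has a competition weight $\theta_i\in[0,1]$ and a risk aversion $\gamma_i>0$. Write $\tau_i\triangleq1/\gamma_i$ and $\hat\tau\triangleq\sum_i\tau_i$. Her relative wealth and her objective are
\[
Z_i\triangleq X_i-\frac{\theta_i}{n-1}\sum_{k\ne i}X_k,\qquad
J_i(u)\triangleq\E[Z_i(T)]-\frac{\gamma_i}{2}\Var[Z_i(T)].
\]
Including the agent herself in the average only changes the parameters \cite[Section 2]{SXZ}.

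\begin{defn}
The \emph{regret} of agent $i$ at $u\in\U$ is
\[
R_i(u)\triangleq\sup_{u_i'\in\U_i}J_i(u_1,\dots,u_{i-1},u_i',u_{i+1},\dots,u_n)-J_i(u).
\]
We call $u$ an \emph{$\varepsilon$-equilibrium} if $\max_iR_i(u)\le\varepsilon$, and a \emph{Nash equilibrium} if this holds with $\varepsilon=0$. In a constrained game, each $\U_i$ is replaced by a given subset.
\end{defn}

Finally, write $Z=LX$, where $L_{ii}=1$ and $L_{ij}=-\theta_i/(n-1)$ for $j\ne i$. Following \cite{SXZ}, put
\[
\Psi\triangleq\sum_{i=1}^n\frac{\theta_i}{n-1+\theta_i}\in[0,1].
\]
The usual case is $\Psi<1$. The marginal case $\Psi=1$ means that $\theta_i=1$ for all $i$.

\section{Solution of the Single-Agent MV Problem}\label{sec:single}

We first recall a standard fact about linear BSDEs \cite{EPQ}. For a bounded $\R^d$-valued process $\lambda$, let
\[
H^\lambda\triangleq\exp\Big(-\int_0^T\big(r+\tfrac12|\lambda|^2\big)\dd t-\int_0^T\lambda^\top\dd W\Big)\in L^2.
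\]
For each terminal value in $L^2$, the equation $\mathrm dY=(rY+\lambda^\top\zeta)\dd t+\zeta^\top\dd W$ has a unique solution $(Y,\zeta)\in S^2_{\mathbb F}\times L^2_{\mathbb F}$, and
\begin{equation}\label{price}
Y(0)=\E[H^\lambda Y(T)].
\end{equation}
We set $b_i\triangleq\E H^{\rho_i}>0$ and $D_i\triangleq H^{\rho_i}/b_i$. We also need the usual a priori estimate in the following form.

\begin{lemma}\label{est}
Let a vector-valued process satisfy $\mathrm dY=\alpha\dd t+\zeta\dd W$, where $\alpha$ and $\zeta$ are square integrable and $|\alpha|\le c(|Y|+|\zeta|)$. Then $|Y(0)|^2+\|\zeta\|^2\le C\,\E|Y(T)|^2$, with $C$ depending only on $c$ and $T$.
\end{lemma}
\begin{proof}
With $\beta=2c+2c^2$ we have $2|Y||\alpha|\le\beta|Y|^2+\frac12|\zeta|^2$. Apply It\^o's formula to $e^{\beta t}|Y|^2$. The stochastic integral is a martingale because $Y\in S^2_{\mathbb F}$, so $e^{\beta T}\E|Y(T)|^2\ge|Y(0)|^2+\frac12\|\zeta\|^2$.
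\end{proof}

\begin{lemma}\label{iso}
The map $u_i\mapsto g_i(u_i)^\circ$ is a linear homeomorphism of $\U_i$ onto a closed subspace $V_i$ of $L^2_0$, and
\begin{equation}\label{mean}
\E g_i(u_i)=-\langle D_i^\circ,g_i(u_i)^\circ\rangle.
\end{equation}
If $m_i=d$, then $V_i=L^2_0$.
\end{lemma}
\begin{proof}
By \eqref{price}, $\E[D_ig_i(u_i)]=0$, which is \eqref{mean}. Lemma \ref{est} and \eqref{mean} give
\[
\|u_i\|^2\le C\|g_i(u_i)\|^2\le C(1+\|D_i^\circ\|^2)\|g_i(u_i)^\circ\|^2.
\]
So the map is bounded and bounded below. If $m_i=d$ and $v\in L^2_0$, solve the BSDE with $\lambda=\rho_i$ and terminal value $v-\E[D_iv]$. Its initial value is zero by \eqref{price}, so $v=g_i(\zeta)^\circ$.
\end{proof}

For $N\in L^2$, consider the adjoint BSDE
\begin{equation}\label{adj}
\mathrm dy=-ry\dd t+\eta^\top\dd W,\qquad y(T)=N.
\end{equation}
We denote its solution for $N=1$ by $(\psi,\xi)$. If $r$ is deterministic, then $\psi>0$ is deterministic and $\xi=0$. It\^o's formula for $yX_i$ with $x_i=0$ gives
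\begin{equation}\label{dual}
\E[Ng_i(u_i)]=\E\int_0^T(y\rho_i+P_i\eta)^\top u_i\dd t,\qquad u_i\in\U_i.
\end{equation}
Let $\PP_i$ be the orthogonal projection of $L^2_0$ onto $V_i$.

\begin{thm}\label{best}
Fix $u_k\in\U_k$ for $k\ne i$. Up to a term that does not depend on $u_i$,
\begin{equation}\label{square}
J_i(u)=-\frac{\gamma_i}{2}\|Z_i(T)^\circ+\tau_iD_i^\circ\|^2.
\end{equation}
Consequently
\begin{equation}\label{regret}
R_i(u)=\frac{\gamma_i}{2}\|\PP_i(Z_i(T)^\circ+\tau_iD_i^\circ)\|^2.
\end{equation}
Moreover, $R_i(u)=0$ if and only if the solution $(y_i,\eta_i)$ of \eqref{adj} with $N=\tau_i-Z_i(T)^\circ$ satisfies $y_i\rho_i+P_i\eta_i=0$.
\end{thm}
\begin{proof}
The random variable $Z_i(T)-g_i(u_i)$ does not depend on $u_i$. By \eqref{mean}, neither does the number $\E Z_i(T)+\langle D_i^\circ,Z_i(T)^\circ\rangle$. Completing the square gives \eqref{square}. As $u_i$ varies, $Z_i(T)^\circ$ runs through a translate of $V_i$, which gives \eqref{regret}. Finally, for $u_i'\in\U_i$, \eqref{mean} yields
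\[
\E[(\tau_i-Z_i(T)^\circ)g_i(u_i')]=-\langle Z_i(T)^\circ+\tau_iD_i^\circ,g_i(u_i')^\circ\rangle,
\]
and the last claim follows from \eqref{dual}.
\end{proof}

\section{Solving the Nash Equilibrium}\label{sec:nash}

By Lemma \ref{iso} we may identify a profile $u$ with its vector of centered gains $v=(g_i(u_i)^\circ)_i$ in $V\triangleq\prod_iV_i$. Then $X(T)^\circ=v+xS^\circ$. Let $\PP=(\PP_i)_i$ be the projection of $(L^2_0)^n$ onto $V$, and let $\delta\triangleq(\tau_iD_i^\circ)_i$. By \eqref{regret}, $v\in V$ is a Nash equilibrium if and only if
\begin{equation}\label{nash}
\PP\big(L(v+xS^\circ)+\delta\big)=0.
\end{equation}
By \eqref{price}, terminal wealth is recovered from its centered part through
\begin{equation}\label{recover}
X_i(T)=\frac{x_i}{b_i}+X_i(T)^\circ-\E[D_iX_i(T)^\circ].
\end{equation}

\subsection{The usual case}

Let $\Psi<1$. The system $Lw=z$ reads $w_i=\big((n-1)z_i+\theta_i\sum_kw_k\big)/(n-1+\theta_i)$. Summing over $i$ determines $\sum_kw_k$. Hence $L$ is invertible, and its inverse has the nonnegative entries
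\[
\ell_{ij}=\frac{n-1}{n-1+\theta_j}\Big(1_{\{i=j\}}+\frac{\theta_i}{(1-\Psi)(n-1+\theta_i)}\Big).
\]

\begin{thm}\label{usual}
Let $\Psi<1$.
\begin{enumerate}
\item There is exactly one Nash equilibrium. The same holds if each agent is constrained to a nonempty closed convex set $\mathcal C_i\subset\U_i$.
\item If the markets are complete and there are no constraints, the equilibrium wealth is
\begin{equation}\label{formula}
X_i^*(T)=\frac{x_i}{b_i}-\sum_{j=1}^n\frac{\ell_{ij}}{\gamma_j}\big(D_j-\E[D_iD_j]\big),
\end{equation}
and $(X_i^*,u_i^*)$ solves \eqref{wealth}, read as a scalar BSDE with this terminal value.
\end{enumerate}
\end{thm}
\begin{proof}
By Lemma \ref{iso}, $C_i\triangleq\{g_i(u_i)^\circ:u_i\in\mathcal C_i\}$ is nonempty, closed and convex. By \eqref{square}, agent $i$ has a unique best response $\Phi_i(v)$, namely the point of $C_i$ nearest to
\[
\frac{\theta_i}{n-1}\sum_{k\ne i}v_k-(Lx)_iS^\circ-\tau_iD_i^\circ.
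\]
Let $w=L^{-1}\one$. Then $w\ge0$ and $\frac{\theta_i}{n-1}\sum_{k\ne i}w_k=w_i-1$, so $w_i\ge1$. Give $\prod_iC_i$ the complete metric induced by $\|v\|_w=\max_i\|v_i\|/w_i$. Nearest-point maps onto closed convex sets are $1$-Lipschitz, so
\[
\|\Phi_i(v)-\Phi_i(v')\|\le\frac{\theta_i}{n-1}\sum_{k\ne i}\|v_k-v_k'\|\le(w_i-1)\|v-v'\|_w.
\]
Thus $\Phi$ is a contraction with constant $1-1/\max_iw_i<1$. Its fixed points are the Nash equilibria, which proves the first part.

In complete markets $\PP$ is the identity, so \eqref{nash} says $X(T)^\circ=-L^{-1}\delta$. Now \eqref{recover} gives \eqref{formula}.
\end{proof}

\begin{remark}
The constraints may prohibit short selling, or bankruptcy if $x_i\ge0$. The contraction constant depends only on $n$ and the weights, not on the market or the horizon.
\end{remark}

\subsection{The marginal case}

From now on there are no constraints. Let $\Psi=1$. Then $L=\kappa\Pi$, where $\kappa\triangleq n/(n-1)$ and $\Pi\triangleq I_n-\frac1n\one\one^\top$. Equation \eqref{nash} becomes
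\[
\A v=f,\qquad\text{where}\quad \A\triangleq\kappa\PP\Pi|_V,\quad f\triangleq-\PP(\kappa\Pi xS^\circ+\delta).
\]
Since $\langle\A v,v'\rangle=\kappa\langle\Pi v,\Pi v'\rangle$, the operator $\A$ is self-adjoint and nonnegative on $V$. Its kernel corresponds to the space
\[
\N\triangleq\{u\in\U:\ g_i(u_i)-g_j(u_j)\text{ is deterministic for all }i,j\}.
\]
Adding an element of $\N$ to a profile leaves the variance of each relative wealth unchanged. This leads to the \emph{balance condition}
\begin{equation}\label{balance}
\sum_{i=1}^n\tau_i\,\E g_i(u_i)=0\qquad\text{for all }u\in\N.
\end{equation}

We begin with criteria that hold in every market. The third is a Tikhonov regularization argument, of the kind used for LQ control by Sun, Li and Yong \cite{SLY}. Let $u^\theta$ be the unique equilibrium of the game in which all weights equal $\theta\in[0,1)$.

\begin{thm}\label{general}
Let $\Psi=1$. The set of Nash equilibria is empty or a translate of $\N$, and the following hold.
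\begin{enumerate}
\item An $\varepsilon$-equilibrium exists for every $\varepsilon>0$ if and only if \eqref{balance} holds.
\item If $\Pi V$ is closed, a Nash equilibrium exists if and only if \eqref{balance} holds.
\item A Nash equilibrium exists if and only if $\liminf_{\theta\uparrow1}\|u^\theta\|<\infty$. In that case $u^\theta$ converges in $\U$ to the unique equilibrium that minimizes $\sum_i\Var[X_i(T)]$.
\end{enumerate}
\end{thm}
\begin{proof}
The solutions of $\A v=f$, if there are any, form a translate of $\ker\A$. For $v\in\ker\A$, \eqref{mean} gives
\[
\langle f,v\rangle=-\langle\delta,v\rangle=\sum_i\tau_i\E g_i(u_i).
\]
So \eqref{balance} says that $f\in(\ker\A)^\perp$, which is the closure of $\A V$. By \eqref{regret}, $\sum_i\tau_iR_i=\frac12\|\A v-f\|^2$ at every $v\in V$. This proves part 1.

If $\Pi V$ is closed, the open mapping theorem shows that $\Pi$ is bounded below on $V\cap(\ker\A)^\perp$. Then $\A$ is coercive, and hence invertible, on this space. This proves part 2.

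When all weights equal $\theta$, we have $L=(1-\theta)I_n+\theta\kappa\Pi$. For $0<\theta<1$ and $\alpha=(1-\theta)/\theta$, equation \eqref{nash} therefore reads
\[
\alpha(v^\theta-v^0)+\A v^\theta=f,\qquad v^0=-\PP(xS^\circ+\delta).
\]
If $v^\theta$ is bounded along a sequence $\theta\uparrow1$, any weak limit point solves $\A v=f$. Conversely, suppose that solutions exist, and let $v^*$ be the one that minimizes $\|v+xS^\circ\|^2=\sum_i\Var[X_i(T)]$. Then $v^*+xS^\circ\perp\ker\A$. Also $\delta\perp\ker\A$ by \eqref{balance}. Hence $v^*-v^0=\PP(v^*+xS^\circ+\delta)\perp\ker\A$. By the spectral theorem, $\alpha(\alpha+\A)^{-1}$ converges strongly to the projection onto $\ker\A$ as $\alpha\downarrow0$. Therefore
\[
v^\theta-v^*=\alpha(\alpha+\A)^{-1}(v^0-v^*)\longrightarrow0.\qedhere
\]
\end{proof}

We next treat complete markets. Taking $d=1$ answers the question left open in \cite{SXZ}.

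\begin{thm}\label{complete}
Let $\Psi=1$, let the markets be complete, and put $\Xi\triangleq\sum_iD_i/\gamma_i$. Then
\begin{equation}\label{gap}
\min_{u\in\U}\max_iR_i(u)=\frac{\Var[\Xi]}{2\big(\sum_i\gamma_i^{-1/2}\big)^2}.
\end{equation}
Hence exactly one of the following occurs.
\begin{enumerate}
\item Infinitely Many Equilibria: $\Xi$ is a.s.\ constant. The equilibria then correspond one-to-one to the elements $\chi\in L^2_0$, through \eqref{recover} and
\[
X_i(T)^\circ=\chi-\frac{n-1}{n\gamma_i}(D_i-1),\qquad i=1,\dots,n.
\]
\item No Equilibrium: $\Xi$ is not a.s.\ constant.
\end{enumerate}
\end{thm}
\begin{proof}
Put $e_i=Z_i(T)^\circ+\tau_iD_i^\circ$, so that $\|e_i\|^2=2\tau_iR_i$ by \eqref{regret}. Since $V=(L^2_0)^n$, the vector $Z(T)^\circ=\kappa\Pi(v+xS^\circ)$ runs through all elements of $(L^2_0)^n$ with sum zero. So $e$ runs through all elements with sum $\Xi^\circ$. The triangle inequality gives
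\[
\|\Xi^\circ\|\le\sum_i\sqrt{2\tau_iR_i}\le\sqrt{2\max_iR_i}\,\sum_i\sqrt{\tau_i}.
\]
Equality holds for $e_i=\sqrt{\tau_i}\,\Xi^\circ/\sum_k\sqrt{\tau_k}$, which proves \eqref{gap}. If $\Xi^\circ=0$, then $\Pi\delta=\delta$, and the solutions of $\kappa\Pi X(T)^\circ=-\delta$ are $X(T)^\circ=\chi\one-\delta/\kappa$ with $\chi\in L^2_0$.
\end{proof}

\begin{cor}\label{none}
Let $\Psi=1$ and let the markets be complete. There is no Nash equilibrium in either of the following cases.
\begin{enumerate}
\item For some $i$ and some constant $c>0$, $\int_0^T|\rho_i|^2\dd t\ge c$ a.s. This holds if one $\rho_i$ is deterministic and not identically zero.
\item All $\rho_i$ equal one process $\rho$, and $\psi\rho+\xi\not\equiv0$.
\end{enumerate}
\end{cor}
\begin{proof}
Suppose that $\Xi$ is constant. In the first case, $0<\tau_iD_i\le\Xi$ shows that $D_i$ is bounded. Hence $-\int_0^T\rho_i^\top\dd W$ is bounded above. Its quadratic variation lies in a fixed interval $[c,C]$. By the Dambis--Dubins--Schwarz theorem, it is at least $\min_{c\le t\le C}\widetilde W(t)$ for a Brownian motion $\widetilde W$ on an extension of the probability space. This minimum is not bounded above, a contradiction.

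In the second case $\Xi=\hat\tau D_1$, so $D_1^\circ=0$. By \eqref{mean} all gains have mean zero. Then \eqref{dual} with $N=1$ gives $\psi\rho+\xi=0$, again a contradiction.
\end{proof}

\begin{remark}
The condition $\psi\rho+\xi\not\equiv0$ is the feasibility condition (3.8) of \cite{SXZ}, which is a standing assumption there. So under the assumptions of that paper, the alternative of infinitely many equilibria in its Theorems 4.5 and 4.6 is empty. It does occur for random, unequal Sharpe ratios; see Example \ref{ex1}.
\end{remark}

We turn to markets that may be incomplete. Let $P_0$ be the orthogonal projection onto $\bigcap_iE_i$. It is progressively measurable because $P_0=\lim_k(\frac1n\sum_iP_i)^k$. Let
\[
\N_0\triangleq\{(u_0,\dots,u_0):\ u_0\in L^2_{\mathbb F}(0,T;\R^d),\ P_0u_0=u_0\}.
\]
This space is zero if $P_0\equiv0$. Otherwise it is infinite-dimensional, as one sees by restricting a nonzero column of $P_0$ to disjoint time intervals.

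\begin{assmp}[Uniform separation]\label{sep}
There is a constant $c>0$ such that $\sum_i|z-P_iz|^2\ge c|z-P_0z|^2$ for all $z\in\R^d$.
\end{assmp}

\begin{assmp}[Agreement]\label{agree}
The process $\rho_0\triangleq P_0\rho_i$ does not depend on $i$.
\end{assmp}

The two quadratic forms in Assumption \ref{sep} have the same kernel, so the assumption only asks that $c$ be uniform in $(t,\omega)$. It always holds when the volatilities are constant.

\begin{lemma}\label{key}
Under Assumptions \ref{sep} and \ref{agree}, there is a constant $C$ such that for all $x\in\R^n$ and $u\in\U$,
\[
|\Pi x|^2+\sum_i\|u_i-P_0\bar u\|^2\le C\,\E|\Pi X(T)|^2,\qquad\text{where }\bar u\triangleq\frac1n\sum_ku_k.
\]
\end{lemma}
\begin{proof}
The diffusion matrix $\zeta$ of $Y=\Pi X$ has rows $(u_i-\bar u)^\top$. Since $u_i\in E_i$, we have $|\bar u-P_i\bar u|\le|\bar u-u_i|$. Assumption \ref{sep} gives $c|\bar u-P_0\bar u|^2\le|\zeta|^2$, so
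\begin{equation}\label{point}
|u_i-P_0\bar u|\le(1+c^{-1/2})|\zeta|.
\end{equation}
By Assumption \ref{agree}, $\rho_i^\top u_i=\rho_0^\top\bar u+\rho_i^\top(u_i-P_0\bar u)$. The first term does not depend on $i$, so $\Pi$ removes it. By \eqref{point}, the drift of $Y$ is therefore bounded by a constant times $|Y|+|\zeta|$. Apply Lemma \ref{est} and then \eqref{point} again.
\end{proof}

\begin{thm}\label{fredholm}
Let $\Psi=1$ and let Assumptions \ref{sep} and \ref{agree} hold. Then $\N_0$ is a subspace of $\N$ of codimension $p\le n-1$, and $p=0$ if $r$ is deterministic. A Nash equilibrium exists if and only if \eqref{balance} holds. If $u^1,\dots,u^p$ span a complement of $\N_0$ in $\N$, then \eqref{balance} is equivalent to
\[
\psi\rho_0+P_0\xi\equiv0\qquad\text{and}\qquad\sum_i\tau_i\,\E g_i(u_i^l)=0,\quad l=1,\dots,p.
\]
\end{thm}
\begin{proof}
Define $\mathcal T:\U\to(L^2)^n$ by $\mathcal Tu=\Pi(g_i(u_i))_i$. By Assumption \ref{agree}, $\mathcal T$ vanishes on $\N_0$. Lemma \ref{key} with $x=0$ gives $\operatorname{dist}(u,\N_0)^2\le C\|\mathcal Tu\|^2$. So $\ker\mathcal T=\N_0$ and $\mathcal T\U$ is closed. Regard $\R^n$ as the space of constant vectors. The sum of a closed subspace and a finite-dimensional one is closed, so
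\[
\Pi V=(\mathcal T\U+\R^n)\cap(L^2_0)^n
\]
is closed. Part 2 of Theorem \ref{general} applies.

Next, $\N=\mathcal T^{-1}(\R^n)$, so $\mathcal T$ embeds $\N/\N_0$ in $\Pi\R^n$. Hence $p\le n-1$. Suppose that $r$ is deterministic and $u\in\N$. Starting from the deterministic vector $x=-\mathcal Tu/S$, the profile $u$ gives $\Pi X(T)=0$. By Lemma \ref{key}, $u\in\N_0$.

Finally, for $(u_0,\dots,u_0)\in\N_0$, formula \eqref{dual} with $N=1$ gives
\[
\sum_i\tau_i\E g_i(u_0)=\hat\tau\,\E\int_0^T(\psi\rho_0+P_0\xi)^\top u_0\dd t.
\]
This vanishes on all of $\N_0$ if and only if $\psi\rho_0+P_0\xi\equiv0$.
\end{proof}

The criterion becomes fully explicit under either of two further assumptions. They extend the identical and the deterministic Sharpe ratios of \cite{SXZ}. Call agents $i$ and $j$ \emph{linked} if some bounded process $\lambda$ satisfies $P_i\lambda=\rho_i$ and $P_j\lambda=\rho_j$. This means that their stocks together have a bounded market price of risk.

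\begin{assmp}\label{link}
Any two agents are joined by a chain of linked pairs.
\end{assmp}

\begin{assmp}\label{det}
The processes $r$ and $P_0\rho_1,\dots,P_0\rho_n$ are deterministic.
\end{assmp}

Assumption \ref{det} does not imply Assumption \ref{agree}. To handle disagreement we use the adjoint processes of Theorem \ref{best}. When $\Psi=1$ we have $\sum_iZ_i=0$, so at every Nash equilibrium
\begin{equation}\label{system}
y_i\rho_i+P_i\eta_i=0,\qquad\sum_iy_i=\hat\tau\psi,\qquad\sum_i\eta_i=\hat\tau\xi.
\end{equation}

\begin{thm}\label{explicit}
Let $\Psi=1$. Suppose that Assumption \ref{sep} holds, together with Assumption \ref{link} or Assumption \ref{det}. Then exactly one of the following occurs.
\begin{enumerate}
\item Unique Equilibrium: $P_0\equiv0$.
\item Infinitely Many Equilibria: $P_0\not\equiv0$, and $P_0(\psi\rho_i+\xi)\equiv0$ for all $i$. The equilibria then form a translate of $\N_0$.
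\item No Equilibrium: $P_0(\psi\rho_i+\xi)\not\equiv0$ for some $i$.
\end{enumerate}
In particular, this classification applies to every market with constant coefficients.
\end{thm}
\begin{proof}
Step 1. Linked agents. Let Assumption \ref{link} hold. If $i$ and $j$ are linked by $\lambda$, then $P_0\rho_i=P_0\lambda=P_0\rho_j$. So Assumption \ref{agree} holds. Take $u\in\N$ and $x=0$. For a linked pair, $Y=X_i-X_j$ satisfies
\[
\mathrm dY=\big(rY+\lambda^\top(u_i-u_j)\big)\dd t+(u_i-u_j)^\top\dd W,\qquad Y(0)=0,
\]
and $Y(T)$ is constant. By \eqref{price}, $Y(T)=0$, and Lemma \ref{est} gives $u_i=u_j$. Following the chains, all $u_i$ coincide, so $\N=\N_0$. Theorem \ref{fredholm} with $p=0$ gives the classification.

Step 2. Deterministic case, existence. Let Assumption \ref{det} hold and put $a_i=P_0\rho_i$. Since $\xi=0$ and $\psi>0$, the condition $P_0(\psi\rho_i+\xi)\equiv0$ means $a_i\equiv0$. If all $a_i$ vanish, Assumption \ref{agree} holds. Theorem \ref{fredholm} then shows that equilibria exist and that $\N=\N_0$.

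Step 3. Deterministic case, nonexistence. Suppose that an equilibrium exists. We show that all $a_i$ vanish. The process $M_i=y_i/\psi$ is a square integrable martingale with mean $\tau_i$, and $\mathrm dM_i=\psi^{-1}\eta_i^\top\dd W$. Applying $P_0$ to \eqref{system} gives
\[
\psi^{-1}P_0\eta_i=-M_ia_i,\qquad\sum_iM_ia_i=0.
\]
Let $G_{ij}(t)=\int_0^ta_i^\top a_j\dd s$. Since $a_j=P_0a_j$ and the $a_i$ are deterministic, It\^o's isometry gives
\[
\E\Big[M_i(t)\int_0^ta_j^\top\dd W\Big]=-\int_0^t\E[M_i]\,a_j^\top a_i\dd s=-\tau_iG_{ij}(t).
\]
Take the scalar product of $\sum_iM_i(t)a_i(t)=0$ with $\tau_ja_j(t)\int_0^ta_j^\top\dd W$, take expectations, and sum over $j$. This yields $\sum_{i,j}\tau_i\tau_jG_{ij}G_{ij}'=0$ for a.e.\ $t$. Hence $\sum_{i,j}\tau_i\tau_jG_{ij}(T)^2=0$. In particular $\int_0^T|a_i|^2\dd t=G_{ii}(T)=0$ for every $i$.
\end{proof}

For $d=1$ the marginal game never has a unique equilibrium. The next result shows that giving a single stock its own noise, of any size bounded away from zero, restores existence and uniqueness. It covers the market of \cite{LaZ} with random coefficients whenever one idiosyncratic volatility is bounded away from zero.

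\begin{cor}
Suppose that each agent trades one stock, and that $|\sigma_1\sigma_j^\top|\le q|\sigma_1||\sigma_j|$ for all $j\ge2$ and a constant $q<1$. Then there is exactly one Nash equilibrium for every $(\theta_1,\dots,\theta_n)\in[0,1]^n$.
\end{cor}
\begin{proof}
The largest eigenvalue of $P_1+P_2$ is at most $1+q$, so $|z-P_1z|^2+|z-P_2z|^2\ge(1-q)|z|^2$. Thus $P_0\equiv0$ and Assumption \ref{sep} holds. For $j\ge2$, let $\Sigma$ have rows $\sigma_1$ and $\sigma_j$. Then $\det(\Sigma\Sigma^\top)\ge(1-q^2)|\sigma_1|^2|\sigma_j|^2$. So $\lambda=\Sigma^\top(\Sigma\Sigma^\top)^{-1}(\mu_1-r,\mu_j-r)^\top$ is bounded, and it links agents $1$ and $j$. Apply Theorems \ref{usual} and \ref{explicit}.
\end{proof}

\section{Examples}\label{sec:ex}

Throughout this section $\Psi=1$. The first example shows that both alternatives of Theorem \ref{complete} occur in the model of \cite{SXZ}.

\begin{example}\label{ex1}
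Let $n=2$, $d=1$ and $r=\sigma_1=\sigma_2=1$. The martingale $M(t)=\frac12e^{(t-T)/2}\sin W(t)$ satisfies $\mathrm dM=\nu\dd W$ with $\nu(t)=\frac12e^{(t-T)/2}\cos W(t)$. Take
\[
\rho_1=-\frac{\nu}{1+M},\qquad\rho_2=\frac{\nu}{1-M}.
\]
Then $|\rho_i|\le1$, $\mu_i=1+\rho_i\ge0$ and $\psi\rho_i+\xi=\psi\rho_i\not\equiv0$, so the standing assumptions of \cite{SXZ} hold. We have $D_1=1+M(T)$ and $D_2=1-M(T)$. Hence there are infinitely many equilibria if $\gamma_1=\gamma_2$, and none otherwise.
\end{example}

The next two examples show that neither hypothesis of Theorem \ref{fredholm} can be dropped. In both, $n=d=2$ and $r=0$, so \eqref{system} reads
\begin{equation}\label{two}
\mu_iy_i+\sigma_i\eta_i=0,\qquad y_1+y_2=\hat\tau,\qquad\eta_1+\eta_2=0.
\end{equation}
Both games have $\varepsilon$-equilibria for all $\varepsilon>0$ but no Nash equilibrium, as happens for exponential utility in \cite{FR}.

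\begin{example}[Separation fails]
Let $\sigma_1=(1,t)$, $\sigma_2=(1,-t)$ and $\mu_1=\mu_2=1$. Then $P_0\equiv0$, and Assumptions \ref{agree}, \ref{link} and \ref{det} hold, with $\lambda=(1,0)^\top$. The proof of $\N=\N_0$ in Step 1 above does not use separation, so $\N=\{0\}$ and \eqref{balance} holds. At an equilibrium, \eqref{two} would give $(\sigma_1-\sigma_2)\eta_1=-\hat\tau$. The second component of $\eta_1$ would be $-\hat\tau/(2t)$, which is not square integrable. So there is no equilibrium.
\end{example}

\begin{example}[Agreement fails]
Let $\gamma_1=\gamma_2=1$ and $\sigma_1=\sigma_2=(1,0)$, so that Assumption \ref{sep} holds. Put
\[
M=\tfrac12e^{t-T}\sin(W^1+W^2),\quad\nu=\tfrac12e^{t-T}\cos(W^1+W^2),\quad
\mu_1=-\frac{\nu}{1+M},\quad\mu_2=\frac{\nu}{1-M}.
\]
Then $\mathrm dM=\nu(\mathrm dW^1+\mathrm dW^2)$. By \eqref{dual}, $\E[(1+M(T))g_1(u_1)]=\E[(1-M(T))g_2(u_2)]=0$ for all $u$. Adding these identities for $u\in\N$ gives \eqref{balance}, because $\E M(T)=0$.

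Suppose that an equilibrium exists. By \eqref{two}, $\mu_1y_1+\mu_2y_2=0$ and $y_1+y_2=2$. Since $\nu\ne0$ a.e., this forces $y_1=1+M$, so $Z_1(T)^\circ=-M(T)$. On the other hand, $\mathrm dZ_1=\alpha\dd t+\zeta\dd W^1$ with $\alpha,\zeta\in L^2_{\mathbb F}$. Test both expressions against $w=W^2(T)-W^2(t)$. As $\E\nu\equiv\frac12e^{-T}$,
\[
\tfrac12e^{-T}(T-t)=\E[M(T)w]=-\E\Big[w\int_t^T\alpha\dd s\Big]\le(T-t)\Big(\E\int_t^T\alpha^2\dd s\Big)^{1/2}.
\]
Dividing by $T-t$ and letting $t\uparrow T$ gives a contradiction. The obstruction is the known one to writing an It\^o integral as the time integral of a square integrable adapted process; see \cite{LYZ}.
\end{example}

The last example shows that $p>0$ can occur in Theorem \ref{fredholm}. So Assumption \ref{agree} cannot replace Assumptions \ref{link} and \ref{det} in Theorem \ref{explicit}.

\begin{example}[A line of equilibria]
Let $n=d=T=3$. For each $k\ne i$, agent $i$ trades a stock with return $(r+\rho_i^k)\dd t+\mathrm dW^k$, where $\rho_i^k$ is constant. Then $P_0=0$, and Assumptions \ref{sep} and \ref{agree} hold. Choose the constants so that the numbers $q_i^k\triangleq\mathbb P(W^k(1)>\rho_i^k)$ are
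\[
q_1^3=\tfrac23,\qquad q_2^3=\tfrac13,\qquad q_1^2=q_2^1=\tfrac18,\qquad q_3^1=q_3^2=\tfrac78.
\]
Let $B$ be the indicator of $\{W^3(1)>0\}$, and let $B_k$ be the indicator of $\{W^k(2)>W^k(1)\}$ for $k=1,2$. Put
\[
\beta=\tfrac14+2\big(BB_2+(1-B)B_1\big),\qquad r(t)=1_{(2,3]}(t)\ln(3/\beta).
\]
Then $S=3/\beta$, and $\beta$ is independent of $B$.

On $[0,1]$, agent $i\in\{1,2\}$ can replicate $B-q_i^3$ at no cost. On $[1,2]$, any agent $i\ne k$ can replicate a bounded $\mathcal F_1$-measurable multiple of $B_k-q_i^k$ at no cost. So there is a profile $u$ that stops trading at time $2$ and, from zero initial wealth, gives
\begin{align*}
X_1(2)&=3(B-\tfrac23)-4B(B_2-\tfrac18),\\
X_2(2)&=3(B-\tfrac13)+4(1-B)(B_1-\tfrac18),\\
X_3(2)&=-2B(B_2-\tfrac78)+2(1-B)(B_1-\tfrac78).
\end{align*}
Thus $X(2)=(2-2\beta,\,2,\,2-\beta)$ if $B=1$, and $X(2)=(-2,\,2\beta-2,\,\beta-2)$ if $B=0$. Multiplying by $S$ gives $g_2-g_3=g_3-g_1=3$, so $u\in\N$. Also $g_3=3(2B-1)(2-\beta)/\beta$ has mean zero. Hence $\sum_i\tau_i\E g_i=3(\tau_2-\tau_1)$.

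We claim that $\N=\R u$. Otherwise $\mathcal T$ maps $\N$ onto the plane $\Pi\R^3$, so $\mathcal Tu'=\Pi(0,0,3)^\top$ for some $u'\in\N$. Now
\[
\beta=2+2B(B_2-\tfrac78)+2(1-B)(B_1-\tfrac78),
\]
so some strategy $u_3''$ of agent $3$ turns initial wealth $2$ into terminal wealth $\beta S=3$. From $x=(0,0,2)^\top$, the profile $(0,0,u_3'')-u'$ gives $\Pi X(T)=0$. As $\Pi x\ne0$, this contradicts Lemma \ref{key}.

By Theorems \ref{general} and \ref{fredholm}, the equilibria form a line if $\gamma_1=\gamma_2$, and there is none otherwise.
\end{example}

\section{Conclusion}\label{sec:con}

Working with centered terminal gains turns the competitive MV game into a contraction in the usual case and into a self-adjoint linear equation in the marginal case. Table \ref{tab} lists the outcome. Its first row contains the whole model of \cite{SXZ}. For markets covered only by the last row, we do not know a criterion that is explicit in the coefficients.

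\begin{table}[H]
\centering
\caption{Nash equilibria under the standing assumptions of Section \ref{sec:pf}}\label{tab}
\smallskip
\begin{tabular}{l|c|p{8.3cm}}
\hline
\textbf{Further assumptions} & $\Psi<1$ & $\Psi=1$\\
\hline
Complete markets & Unique & Infinitely many if $\Xi$ is constant, otherwise none\\
\hline
\ref{sep}, and \ref{link} or \ref{det} & Unique & Exist iff $P_0(\psi\rho_i+\xi)\equiv0$ for all $i$; unique iff $P_0\equiv0$\\
\hline
\ref{sep} and \ref{agree} & Unique & Exist iff \eqref{balance} holds\\
\hline
None & Unique & Exist iff $u^\theta$ stays bounded as $\theta\uparrow1$\\
\hline
\end{tabular}
\end{table}

\appendix
\section{Global Well-Posedness of the Equilibrium BSDE}\label{app}

Let $d=1$ and $\Psi<1$. Let $(\check h_i,\check\eta_i)$ solve $\mathrm d\check h_i=(r\check h_i+\rho_i\check\eta_i)\dd t+\check\eta_i\dd W$ with $\check h_i(T)=-1$, so that $\check h_i(0)=-b_i$. BSDE (4.6) of \cite{SXZ} is obtained by substituting their (4.5) into their (3.10). It reads
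\begin{equation}\label{sxz}
\left\{
\begin{aligned}
&\mathrm d\tilde h_i=\Big(r\tilde h_i+\rho_i\tilde\eta_i+\frac{\theta_i}{n-1}\sum_{k\ne i}(\rho_k-\rho_i)u_k\Big)\dd t+\tilde\eta_i\dd W,\qquad\tilde h_i(T)=0,\\
&(Lu)_i=-\big(\tilde\eta_i+\check\eta_ia_i/b_i+f_i\big),
\end{aligned}
\right.
\end{equation}
where the $f_i\in L^2_{\mathbb F}$ are given and $a=\tilde h(0)$.\footnote{We use this unexpanded form because the expanded coefficient $M_{ij}$, $i\ne j$, in \cite{SXZ} appears to be misprinted. The substitution gives $+(\rho_j-\rho_i)/(n-1+\theta_j)$ as its last term.} For a fixed $a\in\R^n$, \eqref{sxz} is a linear Lipschitz BSDE, so its initial value is an affine function of $a$. The matrix $K$ of \cite{SXZ} is the linear part of this function.

\begin{lemma}
With $\Delta\triangleq\diag(b_1,\dots,b_n)$,
\[
I_n-K=L\Delta L^{-1}\Delta^{-1}.
\]
Hence $\det(I_n-K)=1$, and \eqref{sxz} with $a=\tilde h(0)$ has a unique solution in $S^2_{\mathbb F}\times L^2_{\mathbb F}$ for every $T>0$.
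\end{lemma}
\begin{proof}
Fix $a$ and take all $f_i=0$, so that $\tilde h(0)=Ka$. Put $h_i=\tilde h_i+\check h_ia_i/b_i$. Then $h(0)=Ka-a$ and $h(T)=-\Delta^{-1}a$. The diffusion coefficient of $h_i$ is $-(Lu)_i$, and its drift is
\[
rh_i-\rho_i(Lu)_i+\frac{\theta_i}{n-1}\sum_{k\ne i}(\rho_k-\rho_i)u_k=rh_i-\sum_kL_{ik}\rho_ku_k.
\]
So the components of $X=-L^{-1}h$ follow the wealth dynamics in \eqref{wealth}, with the deterministic terminal value $X(T)=L^{-1}\Delta^{-1}a$. By \eqref{price}, $X(0)=\Delta X(T)$. Therefore
\[
a-Ka=LX(0)=L\Delta L^{-1}\Delta^{-1}a.
\]
For general $f_i$, the condition $a=\tilde h(0)$ is a linear system with matrix $I_n-K$, so it has exactly one solution.
\end{proof}

\end{document}
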